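# TWO LAGS ARE ENOUGH: ATTENTION-BASED POLICY-GRADIENT LEARNERS COLLUDE WHERE NO EQUILIBRIUM DOES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pricing agent with shared parameters cannot reinforce high prices without also changing how it answers a price cut. We study whether collusion survives this interference in a repeated pricing game with soft-attention policies, where previously only conditions for competition were known. With one period of memory it does not: independent policy-gradient learning never converges to full collusion, from any initialization and at any discount factor. With two or more periods it can. For discount factors just above an explicit value $\delta^\dagger$, an open set of initializations converges to full collusion, enforced by randomized price wars. This holds for exact gradients and, with high probability, for REINFORCE. It extends to all sufficiently patient agents when the context length is proportional to the effective horizon. The value $\delta^\dagger$ lies strictly below the folk-theorem threshold, so learners collude in markets where every Nash equilibrium is competitive. For agents trained from a shared checkpoint, $\delta^\dagger$ is the exact critical discount factor at every context length $K\ge2$, under a mild payoff condition. Randomization is necessary: for generic discount factors, no architecture with positively aligned features converges to a deterministic collusive profile.

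## 1 INTRODUCTION

Pricing algorithms can learn to keep prices high by punishing price cuts (Calvano et al., 2020). Convergence theory for this behavior mostly treats policies as tables, with a separate entry for each history. Generative agents share parameters across histories. Once prices are high, nearly all their experience rewards pricing high, and that lesson spreads to the rare histories where they should retaliate. Continued training may therefore remove the threat that supports the high prices.

Anonymous (2027) introduces a soft-attention model in which this issue can be studied, and asks when independent policy-gradient learners collude. That paper identifies initializations that lead to competition. It leaves open whether any initialization of its attention policy leads to collusion, and whether longer context changes the possible outcomes. We answer both questions in that model.

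Our first result concerns the *objective channel*. Own-profit training erodes threats. With one-step memory, this rules out convergence to full collusion altogether. With any memory length and positively aligned features, it generically rules out every deterministic collusive limit, including grim trigger.

Our second and main result concerns the *architecture channel*. Attention to two lags is enough to sustain collusion through unlimited training. When punishments overlap, carrying them out is profitable, and the resulting gradient restores the threat as fast as generalization removes it. This works even at discount factors where the repeated game has no collusive equilibrium.

Our third result concerns the *data channel*. For two agents that start from the same pretrained checkpoint, we determine the least patience at which some checkpoint leads to collusion. For the payoffs used by Anonymous (2027), equilibrium collusion requires $\delta\ge1/2$, whereas learned collusion begins at $\delta=(3-\sqrt5)/2\approx0.382$.

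## 2 RELATED WORK

The closest convergence results are those of Giannou et al. (2022) and Ashkenazi-Golan et al. (2024), who prove local convergence of tabular gradient methods to equilibrium play. The latter obtain a folk theorem. Collusion has also been established for Q-learning (Bertrand et al., 2025; Liu et al., 2026) and other learning rules (Possnig, 2023; Wang & Wu, 2026). Wolfe & Plotkin (2026) study populations of gradient learners with directly parameterized one-step strategies. Bandit learners can reach high prices without equilibrium support, but they do so without retaliation (Douglas et al., 2024). To our knowledge, Theorem 1 is the first proof of convergence to punishment-based collusion for policies with trained attention.

Experiments suggest that gradient-trained threats are fragile. Frick (2026) reports that PPO reaches high prices without reward–punishment schemes. Arslan et al. (2026) find that a gradient-trained agent retains an installed equilibrium under a sharp policy but not a soft one.

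We borrow several ideas. Our policies are generous versions of the classical two-tits-for-a-tat rule; on generosity and longer reactive memory, see Nowak & Sigmund (1992) and Glynatsi et al. (2024). Proposition 2 adapts the implicit-bias argument of Soudry et al. (2018), and Proposition 3 uses the norm identity for homogeneous models (Lyu & Li, 2020). Trapping regions are standard in population dynamics (Hofbauer & Sigmund, 1998) and appear in multi-agent learning in Czechowski & Oliehoek (2023). Our control of sampling noise follows the martingale approach of Giannou et al. (2022).

Table 1: Comparison with the closest policy-gradient results.

| | Ashkenazi-Golan et al. (2024) | Anonymous (2027) | This paper |
|---|---|---|---|
| Policy | table | soft attention | soft attention |
| Convergence to collusion | ✓ | × | ✓ |
| Collusion without a collusive equilibrium | × | × | ✓ |
| Sampled gradients | ✓ | × | ✓ |

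## 3 MODEL

**Repeated pricing.** We use the game and policy class of Anonymous (2027). Agent $i\in\{1,2\}$ faces a rival $j$ and chooses a price $H$ or $L$ in each period. Let $X_{i,t}$ indicate that $i$ chooses $L$ in period $t$. Its payoff is
$$\pi^C+\Delta X_{i,t}-\Gamma X_{j,t},\qquad \Gamma>\Delta>0,$$
and $J_i$ is its expected total payoff with discount factor $\delta\in(0,1)$.

**Memory.** The state $h$ lists the last $K$ price pairs. Let $x_{i\ell}(h)$ indicate that $i$'s rival chose $L$ at lag $\ell$. The agents randomize independently, and $i$ chooses $H$ with probability $\sigma(z_i(h))$, where $\sigma$ is the logistic function and
$$z_i(h)=\theta_i+\lambda_i\Big(1-c-\sum_{\ell=1}^K a_{i\ell}x_{i\ell}(h)\Big),\qquad a_{i\ell}=\frac{e^{w_{i\ell}}}{\sum_m e^{w_{im}}}. \tag{1}$$
The constant $c\in[0,1]$ is fixed. All of $\psi_i=(\theta_i,\lambda_i,w_i)$ is trained.

**Learning.** Episodes start at the all-$H$ state $h^+$. In learning time $s$, the parameters follow $\dot\psi_i=\nabla_{\psi_i}J_i$. Let $d$ be the normalized discounted occupancy, $f_i=\sigma(z_i)(1-\sigma(z_i))$, and $A_i(h)=Q_i(h,H)-Q_i(h,L)$ the action-value gap. The policy-gradient theorem (Sutton et al., 2000) gives
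$$\dot\psi_i=\frac1{1-\delta}\sum_h g_i(h)\nabla z_i(h),\qquad g_i(h):=d(h)f_i(h)A_i(h). \tag{2}$$

We also consider REINFORCE (Williams, 1992). Episode $m$ continues after each period with probability $\delta$. Each agent forms $\widehat g_i$, the sum over periods of the gradient of its action's log-probability times its remaining episode payoff. It then updates $\psi_i\leftarrow\psi_i+\alpha_m\widehat g_i$. The steps are positive, with $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.

**Outcome.** Let $u_i=z_i(h^+)$, and let $\epsilon_i=e^{-u_i}$ be the odds of an unprovoked price cut. Learning *converges to full collusion* if $\epsilon_1,\epsilon_2\to0$. Equivalently, the expected collusion index of Anonymous (2027), evaluated from $h^+$, tends to one.

The start $h^+$ is the counterpart of the all-$L$ start used there to study competition. From an all-$L$ start, high prices in every period would require all logits to diverge. All gaps would then tend to $-\Delta$, which would push $u_i$ back down.

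## 4 OBJECTIVE CHANNEL: TRAINING ERODES THREATS

**Proposition 1 (One lag is never enough).** *If $K=1$, no solution of (2) converges to full collusion, for any $\delta$, $c$, or initialization.*

The class with $K=1$ approximates tit-for-tat arbitrarily well, so the obstacle is dynamic. Whenever the rival's threat makes $H$ profitable, it also makes forgiveness profitable.

The next result goes beyond attention. Call an architecture *positively aligned* if
$$z_i(h)=\langle\vartheta_i,\phi_i(h;w_i)\rangle,$$
where the features are bounded and smooth in $w_i$, the feature $\phi_i^+=\phi_i(h^+;w_i)$ does not depend on $w_i$, and $\inf_{h,w}\langle\phi_i(h;w),\phi_i^+\rangle>0$. Features may depend on both agents' past prices. Examples are policy (1), a table of logits with one shared bias, and a linear head with a bias on frozen nonnegative features.

**Proposition 2 (No deterministic threat survives).** *Fix $K$, $\Gamma$, and $\Delta$. For all but finitely many $\delta$, no solution of (2) with a positively aligned architecture converges to a deterministic policy profile that plays $(H,H)$ at $h^+$.*

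In particular, grim trigger and win-stay, lose-shift cannot be limits, even when they are strict subgame-perfect equilibria.

## 5 ARCHITECTURE CHANNEL: TWO LAGS SUSTAIN COLLUSION

Let $\delta^\dagger$ be the unique root in $(0,1)$ of
$$\Gamma\delta=\Delta(1-\delta+\delta^2). \tag{3}$$
It satisfies $\Delta/(\Gamma+\Delta)<\delta^\dagger<\Delta/\Gamma$. Define
$$\eta(\beta)=\frac{\Gamma\beta-\Delta(1-\beta+\beta^2)}{\Delta(1-\beta)},$$
which vanishes at $\delta^\dagger$ and is positive on $(\delta^\dagger,1)$.

**Theorem 1 (Collusive basin).** *For every $\Gamma>\Delta>0$ and $c\in[0,1]$, there are $\delta^\ddagger\in(\delta^\dagger,\Delta/\Gamma)$ and $C>0$ with the following property. Suppose that, for some integer $n\ge1$,*
$$K\ge2n,\qquad \delta^\dagger<\delta^n<\delta^\ddagger,$$
*and put $\eta=\eta(\delta^n)$. Then there is an open set $U$ of parameter pairs, containing pairs with $\psi_1=\psi_2$, such that every solution of (2) starting in $U$ satisfies:*

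*(a) Collusion: $\epsilon_i(s)=\Theta(1/s)$ for both agents.*

*(b) Retaliation: at every learning time, a lone rival price cut at lag $n$ or $2n$ is forgiven with odds between $\eta/C$ and $C\eta$.*

*(c) Deterrence on average: $\int_0^s\epsilon_iA_i(h^+)\,ds'\to+\infty$ for both agents.*

*Moreover, for every step sequence as in Section 3 and every $p>0$, there is a nonempty open set of initializations from which REINFORCE converges to full collusion with probability at least $1-p$.*

In $U$, each agent concentrates its attention on lags $n$ and $2n$. A price cut is then punished twice. Skipping one punishment rarely ends the price war, so punishing is profitable. If an agent becomes too forgiving, its rival cuts prices more often, which gives the agent more experience of profitable punishment. The proof shows that this feedback confines the forgiveness odds while $u_1$ and $u_2$ grow without bound. We do not claim that the forgiveness odds converge.

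**Corollary 1 (Collusion without a collusive equilibrium).** *Let $K\ge2$ and $\delta\in(\delta^\dagger,\delta^\ddagger)$. Every Nash equilibrium of the repeated game, with unrestricted strategies, plays $(L,L)$ in every period almost surely. Nevertheless, learning converges to full collusion from an open set of initializations.*

Either agent would gain by switching to $L$ forever, and its policy class approximates that strategy. The gradient, however, evaluates a single price cut followed by the agent's current policy. That policy returns to $H$ just as the rival retaliates, which makes the cut costly.

**Corollary 2 (Patient agents).** *If $\delta>\delta^\dagger/\delta^\ddagger$ and $K\ge2\log\delta^\dagger/\log\delta$, the conclusions of Theorem 1 hold. In particular, context length $O(1/(1-\delta))$ suffices as $\delta\to1$.*

Proofs are in Appendices A.4–A.6.

## 6 DATA CHANNEL: THE CRITICAL DISCOUNT FACTOR

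Pretraining selects the initialization. We now ask how impatient the agents can be before no initialization leads to collusion. A *shared checkpoint* means $\psi_1(0)=\psi_2(0)$; the agents still update separately.

**Proposition 3 (Necessary patience).** *Let $K$ be arbitrary.*

*(a) Suppose $\Gamma/\Delta\ge\sqrt5-1$ and $\delta<\delta^\dagger$. Then $A_1(h^+)+A_2(h^+)$ is bounded above by a negative constant whenever $\epsilon_1,\epsilon_2$ are small enough. No solution of (2) from a shared checkpoint converges to full collusion.*

*(b) If $\delta<\Delta/(\Gamma+\Delta)$, no solution of (2) converges to full collusion.*

**Corollary 3 (Exact threshold).** *Let $\Gamma/\Delta\ge\sqrt5-1\approx1.236$. For every $K\ge2$, the infimum of the discount factors at which some shared checkpoint converges to full collusion equals $\delta^\dagger$.*

This follows from Proposition 3(a) and Theorem 1 with $n=1$. The second lag makes full collusion possible, and further lags do not lower this threshold.

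Table 2: Critical discount factors for full collusion when $\Gamma/\Delta\ge\sqrt5-1$.

| Setting | Critical value | $(\Gamma,\Delta)=(1,1/2)$ |
|---|---|---|
| Nash equilibrium | $\Delta/\Gamma$ | $0.5$ |
| Learning, $K=1$ | never attained | never attained |
| Learning, $K\ge2$, shared checkpoint | $\delta^\dagger$ | $0.382$ |
| Learning, $K\ge2$, any initialization | in $[\Delta/(\Gamma+\Delta),\delta^\dagger]$ | in $[0.333,0.382]$ |

## 7 CONCLUSION

In the soft-attention model, two lags are necessary and sufficient for full collusion to be a possible limit of independent policy-gradient learning. Two natural audits can miss this outcome. A market may admit no collusive equilibrium and still support learned collusion. Training may also exclude every deterministic punishment scheme while maintaining a randomized one.

Theorem 1 gives an open basin and does not estimate how often random initializations reach it. We have not classified the discount factors outside its windows. For unequal initializations, the critical value is located only within the interval in Table 2. These questions remain open, as do extensions to more firms and deeper networks.

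## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All results are analytical and are proved in Appendix A. The numbers in Table 2 follow from the displayed formulas.

## A APPENDIX

### A.1 Conventions and Occupancy Near Collusion

Rescale payoffs and learning time so that $\Delta=1$ and the factor $1/(1-\delta)$ in (2) disappears. Write $\epsilon=\epsilon_1+\epsilon_2$ and $b_{i\ell}=\lambda_ia_{i\ell}$, so that $z_i=u_i-\sum_\ell b_{i\ell}x_{i\ell}$. Define
$$M_{i\ell}=-\sum_hg_i(h)x_{i\ell}(h),\qquad \bar M_i=\sum_\ell a_{i\ell}M_{i\ell}.$$
Differentiating (1) turns (2) into
$$\dot\theta_i=\sum_hg_i(h),\qquad \dot\lambda_i=(1-c)\dot\theta_i+\bar M_i,\qquad \dot w_{i\ell}=b_{i\ell}(M_{i\ell}-\bar M_i). \tag{4}$$
The first two velocities are bounded and the last is $O(|\lambda_i|)$, so solutions exist for all time.

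Let $D_i(h)$ be the expected discounted number of visits to $h$ in periods $t\ge1$ when agent $i$ alone cuts its price in period $0$, from $h^+$, and both agents then follow their policies. Both $D_i$ and $A_i$ are continuous in the action probabilities, including at deterministic policies.

**Lemma 1 (Occupancy).** *For fixed $\delta$ and $K$, uniformly over policies, $d(h^+)=1-O(\epsilon)$ and*
$$d(h)=\epsilon_1D_1(h)+\epsilon_2D_2(h)+O(\epsilon^2)\qquad(h\ne h^+).$$

*Proof.* Let $P$ be the transition matrix, and let $P_0$ be the same matrix with $h^+$ made absorbing. The resolvent identity gives
$$d=\mathbf 1_{h^+}+\delta\,d(h^+)\,(P-P_0)_{h^+,\cdot}\,(I-\delta P_0)^{-1}.$$
The displayed row of $P-P_0$ equals $\sum_i\epsilon_i(\mathbf 1_{h^i}-\mathbf 1_{h^+})+O(\epsilon^2)$, where $h^i$ is the state after a lone cut by $i$. Replacing $P_0$ by $P$ changes the last resolvent by $O(\epsilon)$. □

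### A.2 Proof of Proposition 1

*Proof.* Let $u_i^+$ and $u_i^-$ be the logits after a rival $H$ and $L$. Put $p_i^\pm=\sigma(u_i^\pm)$, $f_i^\pm=p_i^\pm(1-p_i^\pm)$, and $\rho_i=p_i^+-p_i^-$. Summing the alternating responses to one action gives, at every state,
$$A_i=\frac{\delta\Gamma\rho_j-1}{1-\delta^2\rho_1\rho_2}$$
(Anonymous, 2027, Proposition 2). Let $\rho^\star=1/(\delta\Gamma)$ and $y_i=\rho_i-\rho^\star$. All inner products among the features $(1,1-c)$ and $(1,-c)$ lie in $[3/4,2]$. By (2), $\dot u_i^+$ and $\dot u_i^-$ therefore have the sign of $y_j$, and their magnitudes are within a factor of three.

Suppose $u_1^+,u_2^+\to\infty$. Then $\rho^\star<1$, since otherwise all logits decrease. The trajectory never has $y_1=y_2=0$, because such a point is stationary.

Consider a late time with $y_i=0$. Then $p_i^-$ is near $1-\rho^\star$ and $f_i^+$ is near zero, so $f_i^->3f_i^+$. Hence $\dot y_i=f_i^+\dot u_i^+-f_i^-\dot u_i^-$ has the sign of $-y_j$. The product $y_1y_2$ thus has strictly negative derivative at each late zero, so it has at most one. Both $y_i$ eventually have constant nonzero sign.

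If some $y_i<0$ eventually, then $u_j^+$ eventually decreases, a contradiction. If both are eventually positive, then $\dot u_i^-\ge\dot u_i^+/3$, so $u_i^-\to\infty$ and $\rho_i\to0$. This contradicts $y_i>0$. □

### A.3 Proof of Proposition 2

*Proof.* For each of the finitely many deterministic profiles, $A_i(h^+)$ is a rational function of $\delta$ equal to $-1$ at $\delta=0$. Exclude all zeros of these functions.

Suppose the policies converge to a deterministic profile playing $(H,H)$ at $h^+$, with gaps $\bar A_i\ne0$ there. Then $f_i(h)\to0$ for every $h$, and Lemma 1 gives
$$\dot\vartheta_i=\bar A_i\epsilon_i\phi_i^++o(\epsilon). \tag{5}$$
Let $T_i=\int_0^s\epsilon_i$ and $T=T_1+T_2$. Since $u_i\to\infty$, we have $T\to\infty$. Integrating (5) yields
$$z_i(h)=\bar A_iT_i\langle\phi_i^+,\phi_i(h;w_i)\rangle+o(T).$$

Some agent $i$ has $T_i\ge T/2$ along a sequence of times tending to infinity. Taking $h=h^+$ shows $\bar A_i>0$. Positive alignment then sends all of $i$'s logits to $+\infty$ along that sequence. Its limiting policy always plays $H$, so $\bar A_j=-1$.

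By (5), $\dot u_i-\dot u_j$ eventually exceeds a positive multiple of $\epsilon$. Hence $\epsilon_i/\epsilon_j\to0$. Applying (5) once more gives $\dot u_j<0$ at all late times, contradicting $u_j\to\infty$. □

### A.4 Supporting Results for Theorem 1

Fix a compact interval $I\subset(0,1/\Gamma)$ with $\delta^\dagger$ in its interior. Let $\beta=\delta^n\in I$ with $\beta>\delta^\dagger$, and $\eta=\eta(\beta)$. Call all lags other than $n$ and $2n$ *idle*.

**The reference policy.** For $r=(r_{i1},r_{i2})_{i=1,2}$, define $\pi^r$ as follows. Agent $i$ plays $H$ if its rival played $H$ at both lags $n$ and $2n$, and plays $L$ if the rival played $L$ at both. If only lag $n$ shows $L$, it plays $H$ with odds $r_{i1}$. If only lag $2n$ does, the odds are $r_{i2}$.

Define the positive constants
$$\gamma_0=\beta^2-\Gamma\beta^3,\qquad \gamma_1=\beta-\Gamma\beta^2+2\beta^3,\qquad \gamma_2=\beta^2,$$
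$$\gamma_1'=\Gamma\beta-\beta^2+2\Gamma\beta^3,\qquad \gamma_2'=\Gamma\beta^2.$$
Since $\Gamma\beta<1$, we have $\gamma_1>2\beta^3$. Define the rates
$$E_i=\eta\epsilon_i,\qquad G_{i1}=r_{i1}(\gamma_0\epsilon_i+\gamma_1\epsilon_j),\qquad G_{i2}=\gamma_2r_{i2}\epsilon_j,\qquad G_i=G_{i1}+G_{i2},$$
and their total $\Sigma=E_1+E_2+G_1+G_2$.

**Lemma 2 (Price-war expansion).** *Let $\bar r=\max r_{im}\le1$. Under $\pi^r$,*
$$A_i(h^+)=\eta+\gamma_0r_{i1}-\gamma_1'r_{j1}-\gamma_2'r_{j2}+O(\bar r^2).$$
*For any weights $\epsilon_1,\epsilon_2>0$, up to an error $O(\bar r^2\epsilon)$,*
$$-\sum_{h\ne h^+}(\epsilon_1D_1+\epsilon_2D_2)(h)\,f_i(h)A_i(h)F(h)=
\begin{cases}G_i&F=1,\\ G_{i1}&F=x_{i,n},\\ G_{i2}&F=x_{i,2n},\\ \beta^3r_{i1}\epsilon_j&F=x_{i,3n}\ (\text{if }3n\le K),\\ 0&F=x_{i\ell},\ \text{any other }\ell.\end{cases}$$
*The implied constants depend only on $\Gamma$ and $I$.*

*Proof.* After a cut in period $0$, low prices and randomized decisions occur only at multiples of $n$. Changing an action at such a period affects only those periods. Along them, play is a 16-state chain with discount factor $\beta$ that does not depend on $n$ or $K$. Its values are smooth in $r$, uniformly over $\beta\in I$.

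Call the agent that cuts the deviator (D) and its rival the victim (V). At $r=0$, their prices at steps $0,1,2,\dots$ of the chain are
$$\mathrm D:\ L,H,L,L,L,\dots\qquad\qquad \mathrm V:\ H,L,L,L,L,\dots$$
The deviator's loss is $(\Gamma\beta-\beta^2)/(1-\beta)-1=\eta$.

Exactly four decisions on this path are randomized when $r>0$. The table gives the effect of switching one of them to $H$ and then following $\pi^0$. Payoffs are discounted to period $0$.

| Decision | Lags of rival's $L$ | Prices changed to $H$ | Cost to the forgiver | Gain to D |
|---|---|---|---|---|
| V, step 1 | $n$ | V1, D2, V3 | $\beta-\Gamma\beta^2+\beta^3$ | $\Gamma\beta-\beta^2+\Gamma\beta^3$ |
| V, step 2 | $2n$ | V2 | $\beta^2$ | $\Gamma\beta^2$ |
| V, step 3 | $n,3n$ | V3 | $\beta^3$ | $\Gamma\beta^3$ |
| D, step 2 | $n$ | D2, V3 | $\gamma_0$ | $-\gamma_0$ |

The last column gives the first-order expansion of $A_i(h^+)$.

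For the second claim, play leaves this path with probability at most $4\bar r$, and $f_i\le\bar r$ everywhere. Only the four listed decisions therefore contribute at first order. Each contributes its forgiveness odds, times its cost, times the value of $F$ there. The first three have weight $\epsilon_j$ and the fourth has weight $\epsilon_i$. □

The next lemma controls the slow part of the dynamics without requiring a stable rest point.

**Lemma 3 (Confinement).** *Fix $k>0$, $\omega\ge1$, $\nu\in[1/6,4/15]$, $C_0\ge1$, and $B\ge0$. There are $\mu\in(0,1)$, $\Lambda>0$, $R>\Lambda+1$, and $c_*>0$ with the following property.*

*Let $v_i,\zeta_i$ be real, put $u_i=v_i+\omega\zeta_i$, and let $E_i,G_i>0$, with total $\Sigma$, satisfy*
$$E_j/E_i=e^{u_i-u_j},\qquad C_0^{-1}e^{\zeta_i}E_j\le G_i\le C_0e^{\zeta_i}(E_1+E_2). \tag{6}$$
*Suppose*
$$\dot v_i=\nu G_i,\qquad \dot\zeta_i=kE_i-m_iG_i-B_iG_j,\qquad m_i\in[\tfrac13,\tfrac54],\quad B_i\in[0,B]. \tag{7}$$
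*Define*
$$W_i^+=v_i-v_j-\mu\zeta_j+(\zeta_i+\Lambda),\qquad W_i^-=v_i-v_j-\mu\zeta_j-\mu(\zeta_i+\Lambda).$$
*If all four are at most $R$, then $|\zeta_1|$, $|\zeta_2|$, and $|v_1-v_2|$ are bounded by a constant. Moreover, each $W_i^\pm\ge R-1$ satisfies $\dot W_i^\pm\le-c_*\Sigma$.*

*Proof.* Choose $\mu>0$ with $\mu(B+5/4)\le1/30$, and put $c_*=\frac12\min\{\mu k,1/30\}$. From (7),
$$\dot W_i^-\le-\mu k(E_1+E_2)+\tfrac3{10}G_i-\tfrac2{15}G_j, \tag{8}$$
$$\dot W_i^+\le kE_i-\mu kE_j-\tfrac1{30}G_i-\tfrac2{15}G_j\le(k+2c_*)E_i-2c_*\Sigma. \tag{9}$$
Choose $\Lambda>0$ with $C_0e^{1-\Lambda}\le\mu k/2$. Note that $W_i^+-W_i^-=(1+\mu)(\zeta_i+\Lambda)$.

If $W_i^-\ge R-1$, then $\zeta_i\le1-\Lambda$. By (6), $G_i\le\mu k(E_1+E_2)/2$. Writing $\frac3{10}G_i=G_i-\frac7{10}G_i$ in (8) gives $\dot W_i^-\le-c_*\Sigma$.

If $W_i^+\ge R-1$, then $\zeta_i\ge-1-\Lambda$. By (9), the claim holds unless $\Sigma\le C_1E_i$, where $C_1=2+k/c_*$. In that case (6) gives $u_i-u_j\le\log C_1$ and $\zeta_j\le\log(C_0C_1)$. Hence
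$$W_i^+=u_i-u_j-(\omega-1)\zeta_i+(\omega-\mu)\zeta_j+\Lambda\le\log C_1+\omega(\Lambda+1)+\omega\log(C_0C_1).$$
Taking $R-1$ larger than this bound excludes the case.

Finally,
$$2R\ge\sum_i\max\{W_i^+,W_i^-\}=\sum_i\max\{(1-\mu)\zeta_i+\Lambda,\ -2\mu\zeta_i-\mu\Lambda\}.$$
Each summand on the right is bounded below and diverges as $|\zeta_i|\to\infty$. So both $\zeta_i$ are bounded, and the inequalities $W_i^+\le R$ then bound $|v_1-v_2|$. □

**Coordinates for the attention policy.** Let $\phi_0=(1,1-c)$, $\phi_1=(1,\frac12-c)$, and $k_{ab}=\langle\phi_a,\phi_b\rangle$. Direct calculation gives
$$k_{00}k_{11}-k_{01}^2=\tfrac14,\qquad \tfrac{15}{16}\le k_{01}\le\tfrac32,\qquad k_{00}\ge k_{01},\qquad k_{11}\le\tfrac54,$$
$$k_{11}-\tfrac35k_{01}=\tfrac25\big(c-\tfrac18\big)^2+\tfrac{11}{32}>\tfrac13. \tag{10}$$
Put $k=k_{01}$, $\omega=k_{00}/k_{01}$, and $\nu=1/(4k_{01})$. These lie in the ranges of Lemma 3. Define the following functions of the parameters:
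$$r_{i1}=e^{u_i-b_{i,n}},\qquad r_{i2}=e^{u_i-b_{i,2n}},\qquad \zeta_i=u_i-\tfrac12\lambda_i-\log\eta,\qquad v_i=u_i-\omega\zeta_i,$$
$$\chi_i=\log\frac{G_{i1}}{G_{i2}},\qquad \tilde b_{i\ell}=\frac{b_{i\ell}}{\sqrt{a_{i,n}a_{i,2n}}}.$$

For constants $b_*\in(0,1/K]$ and $v_*$, let $\Omega$ be the set on which, for both agents, $\lambda_i>0$ and
$$|\chi_i|\le\log\tfrac32,\qquad \tilde b_{i\ell}\le b_*\ \ (\ell\text{ idle}),\qquad W_i^\pm\le R,\qquad v_i\ge v_*. \tag{11}$$

The constants in $W_i^\pm$ are chosen as follows. The idle weights $b_{i\ell}$ sum to at most one, so $\sqrt{r_{i1}r_{i2}}$ lies between $\eta e^{\zeta_i}$ and $\eta e^{\zeta_i+1/2}$. The bound on $\chi_i$ gives $2\le G_i/\sqrt{G_{i1}G_{i2}}\le3$. The first two conditions in (11) therefore imply (6), with $C_0$ depending only on $\Gamma$ and $I$. Take
$$B=\tfrac32\max_{\beta\in I}\max\{\gamma_1'/\gamma_1,\ \gamma_2'/\gamma_2\},$$
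and obtain $\mu,\Lambda,R,c_*$ from Lemma 3. None of these depends on $\eta$, $n$, or $K$.

Call the functions
$$W_i^\pm-R,\qquad \pm\chi_i-\log\tfrac32,\qquad \log(\tilde b_{i\ell}/b_*)\ \ (\ell\text{ idle})$$
the *barriers*. They are nonpositive on $\Omega$.

**Lemma 4 (Inward drift).** *There is $\eta_0>0$, depending only on $\Gamma$, $I$, and $c$, such that the following holds. If $0<\eta<\eta_0$ and $K\ge2n$, then for sufficiently small $b_*$ and then all sufficiently large $v_*$:*

*(i) every barrier $F$ has $\dot F<0$ at the points of $\Omega$ where $F\ge-1/10$;*

*(ii) on $\Omega$, $\dot v_i$ lies between two positive multiples of $e^{-v_i}$.*

*Proof.* **Step 1: sizes.** By Lemma 3, $\zeta_i$ and $u_1-u_2$ are bounded on $\Omega$. With (6) and the bound on $\chi_i$, this gives
$$r_{im}\asymp\eta,\qquad E_i\asymp G_i\asymp\Sigma\asymp\eta\epsilon, \tag{12}$$
with constants independent of $\eta$, $n$, $K$, $b_*$, and $v_*$. For fixed $\eta$, it follows that
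$$u_i=v_i+O(1),\qquad \lambda_i=2u_i+O(1),\qquad b_{i,n},\,b_{i,2n}=\tfrac12\lambda_i+O(1). \tag{13}$$
Idle lags change any logit by at most $Kb_*$. Apart from them, the four possible logits are $u_i$, $\log r_{i1}$, $\log r_{i2}$, and $-u_i+O(1)$. Hence, as $b_*\to0$ and $v_*\to\infty$, the policy differs from $\pi^r$ by $o(1)$ and $a_{i,n},a_{i,2n}\to1/2$, uniformly on $\Omega$.

**Step 2: the gradient.** Lemmas 1 and 2 and continuity now give
$$g_i(h^+)\approx E_i+\gamma_0r_{i1}\epsilon_i-\epsilon_i(\gamma_1'r_{j1}+\gamma_2'r_{j2}),\qquad \sum_{h\ne h^+}g_i(h)\approx-G_i,$$
$$M_{i,n}\approx G_{i1},\qquad M_{i,2n}\approx G_{i2},\qquad \bar M_i\approx\tfrac12G_i.$$
For an idle lag, $M_{i\ell}\approx0$ or $M_{i\ell}\approx\beta^3r_{i1}\epsilon_j\le\frac12G_{i1}\le\frac3{10}G_i$.

Each error is $O(\eta^2\epsilon)+o(\epsilon)$, where the first constant is independent of $n$ and $K$. By (12), the errors can be made smaller than any prescribed multiple of $\Sigma$. We do so by choosing $\eta_0$ first, and then $b_*$ and $v_*$ for the given $\delta$ and $K$. The multiple needed below depends only on $\Gamma$, $I$, and $c$.

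**Step 3: the slow variables.** By (4), $(\dot\theta_i,\dot\lambda_i)\approx g_i(h^+)\phi_0-G_i\phi_1$. Taking inner products with $\phi_0$ and $\phi_1$ gives
$$\dot u_i\approx k_{00}g_i(h^+)-k_{01}G_i,\qquad \dot\zeta_i\approx k_{01}g_i(h^+)-k_{11}G_i,\qquad \dot v_i\approx\nu G_i. \tag{14}$$
The last relation, with (12) and (13), proves (ii). Substituting for $g_i(h^+)$ gives (7), up to the same errors, with
$$m_i=k_{11}-k_{01}\frac{\gamma_0r_{i1}\epsilon_i}{G_i},\qquad B_i=k_{01}\frac{\epsilon_i(\gamma_1'r_{j1}+\gamma_2'r_{j2})}{G_j}.$$
Since $\gamma_0r_{i1}\epsilon_i\le G_{i1}\le\frac35G_i$, inequality (10) gives $m_i\in[1/3,5/4]$. Since $G_j\ge\epsilon_i(\gamma_1r_{j1}+\gamma_2r_{j2})$, we have $B_i\in[0,B]$. The margin $c_*\Sigma$ in Lemma 3 absorbs the errors, which proves (i) for $W_i^\pm-R$.

**Step 4: the two attended lags.** We have
$$\chi_i=b_{i,2n}-b_{i,n}+\log\frac{\gamma_0e^{u_j-u_i}+\gamma_1}{\gamma_2},\qquad \dot b_{i\ell}=a_{i\ell}\dot\lambda_i+b_{i\ell}\Big(\dot w_{i\ell}-\sum_ma_{im}\dot w_{im}\Big).$$
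Using (4), (13), and $\dot w_{im}=O(\lambda_i\Sigma)$, we obtain
$$\dot\chi_i=-\tfrac14\lambda_i^2(M_{i,n}-M_{i,2n})+O(\lambda_i\Sigma).$$
If $|\chi_i|\ge\log\frac32-\frac1{10}$, then $G_{i1}-G_{i2}$ has the sign of $\chi_i$ and magnitude at least $G_i/7$. By Step 2, $M_{i,n}-M_{i,2n}$ has that sign and magnitude at least $G_i/14$. For large $v_*$, the term in $\lambda_i^2$ dominates and $|\chi_i|$ decreases.

**Step 5: the idle lags.** Step 2 gives $M_{i\ell}-\bar M_i\le-G_i/10$ for every idle lag. Thus $\dot w_{i\ell}\le-b_{i\ell}G_i/10<0$. Since $\sum_m\dot w_{im}=0$, we have $\dot w_{i,n}+\dot w_{i,2n}\ge0$. Therefore
$$\frac d{ds}\log\tilde b_{i\ell}=\frac{\dot\lambda_i}{\lambda_i}+\dot w_{i\ell}-\frac{\dot w_{i,n}+\dot w_{i,2n}}2\le O(\Sigma/\lambda_i)-\frac{b_{i\ell}G_i}{10}.$$
If $\tilde b_{i\ell}\ge e^{-1/10}b_*$, then $b_{i\ell}\ge b_*/3$. With $b_*$ fixed, the right side is negative for all sufficiently large $v_*$. □

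### A.5 Proof of Theorem 1

*Proof.* Choose $\delta^\ddagger\in I$ above $\delta^\dagger$ so that $0<\eta(\beta)<\eta_0$ on $(\delta^\dagger,\delta^\ddagger)$. Take $\Omega$ as in Lemma 4. Let $U\subset\Omega$ be the open set on which all barriers are below $-1/10$ and both $v_i>v_*+1$.

The set $U$ contains symmetric pairs. Take $u_1=u_2$ large and choose $\lambda_i$ so that $\zeta_i=0$; then $W_i^\pm\le\Lambda<R-1$. Give the idle lags sufficiently small attention, and divide the remainder between lags $n$ and $2n$ so that $\chi_i=0$.

**Exact gradients.** By Lemma 4, no barrier can reach zero and both $v_i$ increase. A solution starting in $U$ therefore stays in $\Omega$. By Lemma 4(ii), $e^{v_i}$ grows at a rate bounded between positive constants, and (13) gives (a).

The forgiveness odds in (b) are exactly $r_{i1}$ and $r_{i2}$, so (12) gives (b).

By (14), $k_{01}g_i(h^+)\ge\dot\zeta_i+G_i/2$. Since $\zeta_i$ is bounded and $G_i=\Theta(1/s)$, the integral of $g_i(h^+)$ tends to $+\infty$. Lemma 1 gives $g_i(h^+)=\epsilon_iA_i(h^+)+O(\epsilon^2)$, and $\epsilon^2$ is integrable. This proves (c).

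**REINFORCE.** Here constants $C$ may depend on the model and on $b_*$, but not on $v_*$. Let $\lambda=\max_i\lambda_i$. The estimator $\widehat g=(\widehat g_1,\widehat g_2)$ is unbiased for the vector field, up to the constant time rescaling.

Let $T$ be the geometric episode length. Given $T$, some agent plays $L$ with probability at most $T\epsilon$. On that event $|\widehat g|\le C\lambda T^2$, and otherwise $|\widehat g|\le C\lambda\epsilon T^2$. Hence
$$\mathbb E|\widehat g|^2\le C\lambda^2\epsilon.$$
By (13), $\varpi:=\sup_\Omega\lambda^4\epsilon\to0$ as $v_*\to\infty$.

Let $F$ be a barrier or one of the $v_i$. Within distance one of any point of $\Omega$, its first and second derivatives are bounded by $C\lambda$. Let $\tau$ be the first exit time from $\Omega$. For $m<\tau$, write
$$F(\psi^{m+1})-F(\psi^m)=\alpha_m\dot F(\psi^m)+\xi_m+\varrho_m,$$
where $\xi_m=\alpha_m\langle\nabla F,\widehat g-\mathbb E[\widehat g\mid\psi^m]\rangle$. The $\xi_m$ are martingale differences with conditional variance at most $C\varpi\alpha_m^2$. If the step has length at most one, then $|\varrho_m|\le C\lambda\alpha_m^2|\widehat g|^2$.

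Apply Doob's inequality to the stopped martingales. Apply Markov's inequality to $\sum_{m<\tau}\lambda\alpha_m^2|\widehat g|^2$, whose mean is at most $C\varpi\sum\alpha_m^2$. With probability at least $1-C\varpi\sum\alpha_m^2$, every step with $m<\tau$ has length at most one, and for every $F$ all partial sums of $\xi_m+\varrho_m$ have magnitude at most $1/50$.

Choose $v_*$ so large that this probability is at least $1-p$ and that $|\alpha_m\dot F|\le C\alpha_m\lambda^2\epsilon\le1/50$ on $\Omega$. Start in the corresponding set $U$, and work on this event.

Suppose a barrier $F$ is positive at a finite time $\tau$. Let $m_0<\tau$ be the last time with $F<-1/10$. Its drift is negative strictly between $m_0$ and $\tau$, so
$$F(\psi^\tau)\le-\tfrac1{10}+\tfrac1{50}+\tfrac2{50}<0,$$
a contradiction. The drift of $v_i$ is positive, so $v_i$ stays above $v_*$. Thus $\tau=\infty$.

Finally, $v_i(\psi^m)-v_i(\psi^0)$ is within $1/50$ of its increasing cumulative drift. If that drift were bounded, then $v_i$ would be bounded, and Lemma 4(ii) with $\sum\alpha_m=\infty$ would make the drift diverge. Hence $v_i\to\infty$ and $\epsilon_i\to0$. □

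### A.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The learning claim is Theorem 1 with $n=1$. The equilibrium claim is standard, and we include the argument. In a Nash equilibrium, let
$$y_i(t)=\sum_{m\ge0}\delta^m\,\mathbb P(X_{i,t+m}=0).$$
Agent $i$'s expected payoff from period $t$ onward exceeds the competitive payoff by $\Gamma y_j(t)-y_i(t)$. Switching to $L$ from period $t$ onward secures an excess of at least $\Gamma\,\mathbb P(X_{j,t}=0)$. Hence $y_i(t)\le\delta\Gamma y_j(t+1)$. Since $\delta\Gamma<1$ and the $y_i$ are bounded, iteration gives $y_i(t)=0$. □

*Proof of Corollary 2.* Let $n\ge1$ be the largest integer with $\delta^n>\delta^\dagger$. Then $\delta^n\le\delta^\dagger/\delta<\delta^\ddagger$ and $2n<2\log\delta^\dagger/\log\delta\le K$. Theorem 1 applies. □

### A.7 Proof of Proposition 3

*Proof.* Consider any limit of attention profiles with $\epsilon\to0$. Each limiting policy is *monotone*: its probability of $L$ is nondecreasing in the rival's past low prices. This is clear when $\lambda_i\ge0$. When $\lambda_i<0$, every probability of $L$ is at most $\epsilon_i$, so the limit always plays $H$. Under monotone policies, coupling with common uniform random variables shows that additional low prices in the state can only add low prices later. By compactness and continuity, it suffices to prove uniform bounds on the gaps for these limits.

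**(a)** After a lone cut by $i$ at $h^+$, let $Y_i$ be the rival's expected discounted number of low prices. Let $Z_i$ be the corresponding number for $i$, excluding period $0$. Since $h^+$ is absorbing in the limit,
$$A_i(h^+)=\Gamma Y_i-1-Z_i.$$
Let $\tau$ be the period of the rival's first low price, with $\delta^\infty=0$. Then $Y_i\le\mathbb E[\delta^\tau]/(1-\delta)$. The state after period $\tau$ dominates the state after a lone cut by $j$, so
$$Z_i\ge\mathbb E[\delta^\tau]\,Y_j\ge(1-\delta)Y_1Y_2.$$
Consequently,
$$A_1(h^+)+A_2(h^+)\le\Gamma(Y_1+Y_2)-2-2(1-\delta)Y_1Y_2.$$
The right side is affine in each $Y_i\in[0,\delta/(1-\delta)]$, so its maximum is at a corner. The corner values are
$$-2,\qquad \eta(\delta)-1+\frac{\delta^2}{1-\delta},\qquad 2\eta(\delta).$$
The condition $\Gamma\ge\sqrt5-1$ is equivalent to $\delta^\dagger\le(\sqrt5-1)/2$. For $\delta<\delta^\dagger$ we therefore have $\delta^2<1-\delta$ and $\eta(\delta)<0$. All corner values are negative, which proves the first claim.

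From a shared checkpoint, uniqueness of solutions gives $\psi_1(s)=\psi_2(s)$. Suppose $u_i\to\infty$. By the first claim, $A_i(h^+)\le-a$ eventually, for some $a>0$. Since $z_i$ is linear in $(\theta_i,\lambda_i)$ and $|z_if_i|\le1$, Lemma 1 gives
$$\frac12\frac d{ds}(\theta_i^2+\lambda_i^2)=\sum_hg_i(h)z_i(h)\le\epsilon_i\Big(-\frac a2u_i+O(1)\Big)<0$$
at all late times. Thus $u_i=\theta_i+(1-c)\lambda_i$ is bounded, a contradiction.

**(b)** Under a monotone profile, choosing $L$ gains $1$ now, cannot reduce the agent's own later low prices, and adds at most $\delta/(1-\delta)$ discounted low prices by the rival. Hence
$$A_i(h)\le-1+\frac{\Gamma\delta}{1-\delta}<0$$
at every state. All gaps are therefore negative once $\epsilon$ is small. Policy (1) is positively aligned, so (2) then gives $\dot u_i<0$. This excludes $u_i\to\infty$ for both agents. □
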